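# Controller Order for Near-Maximal Domains of Attraction of the Chance-Constrained Controller State and Reference Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller state and reference governor (CSRG) enlarges the constrained domain of attraction of a closed-loop system by treating the state of its dynamic controller as a decision variable. This paper asks how many controller states are needed for that domain to contain $1-\varepsilon$ times the largest set allowed by the tightened chance constraints. We consider linear plants with $n$ states and Gaussian disturbances, under the regularity conditions of linear-quadratic control, with bounded constraints that leave a margin around the origin. We show that $O(\varepsilon^{-n/4-4})$ states added to the nominal controller suffice, with a constant that depends only on the dimensions and the relative margin. The nominal controller can also be replaced altogether by one of this order, with a constant that additionally depends on the confidence levels. Conversely, for even $n$ and small $\varepsilon$, there are single-input plants for which every stabilizing linear controller needs $\Omega(\varepsilon^{-n/4+1})$ states. The worst-case exponent is therefore $n/4$, up to a bounded additive term.

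## 1. Introduction

Reference governors enforce constraints in a pre-stabilized loop by adjusting its set-point. When the controller is dynamic, its state can be adjusted as well. The resulting *controller state and reference governor (CSRG)* is due to McDonough and Kolmanovsky (2015). Li, Girard and Kolmanovsky (2020) extended it to Gaussian disturbances and chance constraints. In their flight control examples, access to a single integrator state enlarges the constrained domain of attraction considerably.

Controller states are thus a resource for enlarging the domain, and each one costs a variable in the online optimization. It is natural to ask how many are needed before almost nothing more can be gained.

Auxiliary linear dynamics have long been used for this purpose, for instance in the extended command governor (Gilbert and Ong, 2011). For ellipsoidal sets, as many auxiliary states as plant states suffice to match any static linear feedback (Cannon and Kouvaritakis, 2005), but ellipsoids do not in general approach the maximal controlled invariant set. The closest result to ours is that of Anevlavis et al. (2021), who approach this set arbitrarily well, in the disturbance-free case, with linear generators of eventually periodic inputs. The length of their input sequences depends on the plant. So does the a priori iteration count of Schulze Darup and Cannon (2016) for contractive sets. Muehlebach and D'Andrea (2016) prove convergence of the optimal cost for inputs spanned by a growing number of basis functions.

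A horizon-based description grows without bound as the plant becomes slower or is sampled faster. To our knowledge, neither a bound on the controller order that is uniform over the dynamics nor a corresponding lower bound has been given, even without disturbances.

The contributions of this paper are as follows. The first two assume a regular linear-quadratic (LQ) problem and bounded constraints with a margin (Assumptions 1–3).

1. Adding $O(\varepsilon^{-n/4-4})$ states to the nominal controller gives a domain containing $1-\varepsilon$ times the largest one compatible with the nominal output covariances. The bound does not otherwise depend on the plant matrices, the nominal controller or the number of constraints (Proposition 2).
2. The same exponent bounds the order of the *entire* controller. A controller of any order can be replaced by one of order $O(\varepsilon^{-n/4-4})$ at the cost of a factor $1-\varepsilon$ in the domain (Proposition 3).
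3. For even $n$ and small $\varepsilon$, some single-input plants with only input bounds require order $\Omega(\varepsilon^{-n/4+1})$. For these plants, even a fixed fraction of the largest domain requires order $2^{\Omega(\sqrt n)}$ (Proposition 4).

Several ideas are borrowed. Our averaging operator is a one-sided relative of those behind the uniform approximation property (Pełczyński and Rosenthal, 1975; Bożejko and Pełczyński, 1979), and it is used like a quasicentral approximate unit (Arveson, 1977). Bohr sets and truncation to the large spectrum come from additive combinatorics (Tao and Vu, 2006). Bounding a rank through the norm of a test kernel is standard in communication complexity (Linial and Shraibman, 2009).

Section 2 states the problem. Section 3 constructs a trajectory generator, from which Section 4 builds the controllers. Section 5 proves the lower bounds, and Section 6 concludes.

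## 2. Problem Statement

Following Li et al. (2020), consider the plant

$$
x_p(t+1)=Ax_p(t)+B_uu(t)+B_ww(t),\qquad y(t)=Cx_p(t)+D_uu(t)+D_ww(t), \tag{1}
$$

with $x_p\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. A controller $\mathcal K$ has the form

$$
u(t)=K_px_p(t)+K_ux_u(t)+B_vv,\qquad x_u(t+1)=A_px_p(t)+A_ux_u(t)+D_vv, \tag{2}
$$

with reference $v\in\mathbb R^{n_v}$. Its *order* is the dimension $n_{xu}$ of $x_u$. Let $\bar A,\bar C$ be the closed-loop state and output matrices, and let $\bar B_w=[B_w^\top,0]^\top$. We call $\mathcal K$ *stabilizing* if $\bar A$ is Schur.

*Assumption 1:* A stabilizing nominal controller is given, and the $w(t)$ are i.i.d. $\mathcal N(0,W)$ with $W\succeq0$.

The constraint set is $\mathcal Y=\{y:G_i^\top y\le g_i,\ i=1,\dots,n_g\}$, and the chance constraints are

$$
\mathbb P\{G_i^\top y(t)\le g_i\}\ge\beta_i,\qquad i=1,\dots,n_g,\quad t\ge0, \tag{3}
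$$

where $\beta_i\in(0.5,1)$. The set $\mathcal O_\infty$ consists of the triples $(x_p(0),x_u(0),v)$ for which (1)–(2) satisfies (3). Since the CSRG chooses $(x_u,v)$, its constrained domain of attraction is

$$
\mathcal D(\mathcal K)=\operatorname{proj}_{x_p}(\mathcal O_\infty).
$$

The output covariance is

$$
\Sigma_y(t)=D_wWD_w^\top+\sum_{k<t}\bar C\bar A^k\bar B_wW(\bar C\bar A^k\bar B_w)^\top. \tag{4}
$$

Put $\sigma_i(t)=(G_i^\top\Sigma_y(t)G_i)^{1/2}$ and $\gamma_i=\Phi^{-1}(\beta_i)>0$, where $\Phi$ is the standard normal distribution function. Then (3) says that the mean of $y(t)$ lies in

$$
\mathcal Y_t=\{y:G_i^\top y\le g_i-\gamma_i\sigma_i(t),\ i=1,\dots,n_g\}.
$$

These sets are convex, and $\mathcal Y_{t+1}\subset\mathcal Y_t\subset\mathcal Y$. From now on they refer to the nominal controller.

A *trajectory* is a bounded solution $(x,u,y)$ of (1) with $w=0$. Define

$$
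\mathcal D_{\max}=\{x(0):(x,u,y)\text{ is a trajectory with }y(t)\in\mathcal Y_t\text{ for all }t\ge0\}.
$$

Closed-loop means are trajectories. Hence $\mathcal D_{\max}$ contains the domain of every stabilizing controller, of any order, that has the nominal output covariances. If $W=0$ and $y$ comprises all states and inputs, then for bounded $\mathcal Y$ it is the maximal controlled invariant set.

*Assumption 2:* $D_u$ has full column rank, and so does $\begin{bmatrix}A-zI&B_u\\C&D_u\end{bmatrix}$ for all $|z|=1$.

*Assumption 3:* The output coordinates are chosen so that, for some $\kappa\ge1$,
$$\mathcal B\subset\mathcal Y_t\subset\mathcal Y\subset\kappa\mathcal B\quad\text{for all }t,$$
where $\mathcal B$ is the Euclidean unit ball.

Assumption 2 holds whenever $y$ comprises all states and inputs. If $\mathcal Y$ is a symmetric convex body and $\mathcal Y_t\supset\frac12\mathcal Y$ for all $t$, John's theorem gives Assumption 3 with $\kappa=2\sqrt{n_y}$.

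The problem is to find the least order of a stabilizing controller $\mathcal K'$ with $\mathcal D(\mathcal K')\supset(1-\varepsilon)\mathcal D_{\max}$.

## 3. Trajectory Generator

The construction rests on two observations. Averaging the mean output over *future* times preserves the constraints, because the sets $\mathcal Y_t$ are nested. Averaging the disturbance response over *past* times does not increase $\Sigma_y(t)$. We build an averaging operator that nearly commutes with the plant and whose range is nearly spanned by few exponentials. The operator treats the mean, and its transpose treats the disturbance response.

Throughout this section, Assumptions 1 and 2 hold and

$$c=2n+1,\qquad 0<\eta\le 1/(40c^8).$$

Sequences are indexed by $t\ge0$. We write $\|\cdot\|_r$ for the $\ell_r$ norm, with the Euclidean norm on values, and for the induced operator norm. A sequence $g$ is identified with $g(z)=\sum_tg(t)z^t$, and $[P,S]=PS-SP$.

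### 3.1 Normalization of the plant

The first lemma is the peak-gain bound of Boyd and Doyle (1987), in the matrix form that we need.

**Lemma 1:** Let $g(z)$ be a complex matrix function with a Schur realization of order at most $n$, and let $\|g(z)\|\le1$ on $|z|=1$. Then $\sum_t\|g(t)\|\le c$.

**Proof:** The block Hankel operators $(g(i+j+1))_{i,j\ge0}$ and $(g(i+j+2))_{i,j\ge0}$ have rank at most $n$ and norm at most $1$. Their trace norms are thus at most $n$. A trace norm dominates the sum of the norms of the diagonal blocks, and these blocks are together all $g(t)$ with $t\ge1$. Finally, $\|g(0)\|\le1$. ∎

Assumption 1 makes $(A,B_u)$ stabilizable. With Assumption 2, the Riccati equation for the cost $\sum_t\|y(t)\|^2$ then has a stabilizing solution $X\succeq0$ (Zhou, Doyle and Glover, 1996, Ch. 21). Let $K$ be the optimal gain, and put

$$A_K=A+B_uK,\qquad C_K=C+D_uK,\qquad R=D_u^\top D_u+B_u^\top XB_u.$$

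Then $A_K$ is Schur. With $\tilde B=B_uR^{-1/2}$ and $\tilde D=D_uR^{-1/2}$, the Riccati equation reads

$$
\begin{bmatrix}A_K&\tilde B\\C_K&\tilde D\end{bmatrix}^\top\begin{bmatrix}X&0\\0&I\end{bmatrix}\begin{bmatrix}A_K&\tilde B\\C_K&\tilde D\end{bmatrix}=\begin{bmatrix}X&0\\0&I\end{bmatrix}. \tag{5}
$$

In terms of the input $s=R^{1/2}(u-Kx)$, every trajectory satisfies

$$
y=f+\Theta s,\qquad f(t)=C_KA_K^tx(0), \tag{6}
$$

where $\Theta$ is convolution with $\Theta(z)=\tilde D+zC_K(I-zA_K)^{-1}\tilde B$. By (5), $\Theta(z)$ is an isometry on $|z|=1$, so Lemma 1 applies to it.

Identity (5) also gives

$$Xx(t)=A_K^\top Xx(t+1)+C_K^\top y(t),\qquad s(t)=\tilde B^\top Xx(t+1)+\tilde D^\top y(t).$$

As $x$ is bounded, iteration yields $s(t)=\sum_k\Theta(k)^\top y(t+k)$, where $\Theta(k)$ is the impulse response. Therefore

$$
\|s\|_r\le c\|y\|_r,\qquad\|f\|_r\le2c^2\|y\|_r,\qquad r\in\{2,\infty\}. \tag{7}
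$$

Let $\lambda_i=|\lambda_i|e^{\mathrm i\omega_i}$, $i=1,\dots,n$, be the eigenvalues of $A_K$, with $\omega_i=0$ if $\lambda_i=0$. Order them so that the time constants $\tau_i=1/(1-|\lambda_i|)$ are nondecreasing. Let $n_c\le n/2$ be the number of non-real conjugate pairs.

### 3.2 Averaging operator

We need random nonnegative time shifts that are well spread but hardly change any mode. In the next lemma the phases are matched only to order $1/Q$, yet the mean error is of order $1/Q^2$. This gain is the source of the exponent $n/4$.

**Lemma 2:** For every $\ell>0$ and integer $Q\ge1$, there is a random integer $k\in[0,\ell]$ whose law $\nu$ satisfies

$$
\max_k\nu(k)\le\frac{4Q^{n_c+1}}{\ell},\qquad\left|\mathbb Ee^{\mathrm i\omega_ik}-1\right|\le\frac{27}{Q^2},\quad i=1,\dots,n.
$$

**Proof:** Take one frequency from each non-real pair, and split the corresponding torus into $Q^{n_c}$ cubes of side $2\pi/Q$. Among the even integers in $[0,\ell]$, there are $a_1<\dots<a_N$, with $N\ge\ell/(2Q^{n_c})$, whose phase vectors lie in one cube.

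Put $N_0=\lceil N/2\rceil$. Let $I$ and $J$ be independent and uniform on $\{1,\dots,N_0\}$ and $\{0,\dots,\lfloor N/(2Q)\rfloor\}$, and set $k=a_{I+J}-a_I$. Given $I$, distinct values of $J$ give distinct values of $k$. Hence $\max\nu\le2Q/N$, which is the first bound.

For a real eigenvalue, $e^{\mathrm i\omega_ik}=1$ because $k$ is even. Otherwise, choose representatives $\theta_l$ of $\omega_ia_l$ modulo $2\pi$ in one interval of length $2\pi/Q$, and put $\delta=\theta_{I+J}-\theta_I$. The average over $I$ telescopes:

$$
\big|\mathbb E\{\delta\mid J\}\big|=\frac1{N_0}\Big|\sum_{l=1}^J(\theta_{N_0+l}-\theta_l)\Big|\le\frac{2\pi}{Q^2}.
$$

Thus $|\mathbb Ee^{\mathrm i\delta}-1|\le|\mathbb E\delta|+\frac12\mathbb E\delta^2\le(2\pi+2\pi^2)/Q^2\le27/Q^2$. ∎

Set $q=12c$ and $Q=\lceil18\sqrt{c/\eta}\,\rceil$, so that $27q/Q^2\le\eta$. For $j=1,\dots,n$, let $\nu_j$ be given by Lemma 2 with $\ell=\eta^2\tau_j/q$. Let $k_j$ be a sum of $q$ independent variables with law $\nu_j$. Then

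$$
0\le k_j\le\eta^2\tau_j,\qquad|\mathbb Ee^{\mathrm i\omega_ik_j}-1|\le\eta\quad\text{for all }i,j. \tag{8}
$$

Define $\psi_0=0$, $\psi_j(t)=e^{-\eta t/\tau_j}$ and $\varphi_j=\psi_j-\psi_{j-1}\ge0$. These functions act on sequences by multiplication. The averaging operators are

$$
(M_jg)(t)=\mathbb E\,g(t+k_j),\qquad T_\infty=\sum_{j=1}^n\varphi_jM_j,\qquad T_2=T_\infty^\top=\sum_{j=1}^nM_j^\top\varphi_j.
$$

Here $M_j^\top$ is convolution with the law of $k_j$, so $T_2$ is causal. Also, $(T_\infty g)(t)$ is a convex combination of $0$ and values $g(t')$ with $t'\ge t$.

Let $e_i(t)=\lambda_i^t$, and let $H_i$ be convolution with $h_i(z)=(1-|\lambda_i|^2)z/(1-\lambda_iz)$.

**Lemma 3:** We have $\|T_2\|_2\le1+n\eta$. Moreover, for $r\in\{2,\infty\}$ and all $i$,

$$
\|[T_r,H_i]\|_r\le20n\eta,\qquad\|T_re_i-e_i\|_r\le10n\eta\|e_i\|_r.
$$

**Proof:** The entries of $T_2$ are nonnegative, and its column sums are at most $1$. For $t\ge k_j$ we have $\varphi_j(t-k_j)\le\varphi_j(t)+\eta^3$, so its row sums are at most $1+n\eta$. Schur's test gives the first claim.

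Fix $i$, and drop this index from $\lambda,\tau,e,h,H$. Geometric series give

$$
\|h\|_1\le2,\qquad\|h\|_\infty=\|h\|_2^2\le2/\tau,\qquad\sum_tt|h(t)|\le2\tau,
$$
$$
\|e\|_1=\tau,\qquad\|e\|_2^2\ge\tau/2,\qquad\|te(t)\|_r\le2\tau\|e\|_r.
$$

The functions $1-\psi_i$ and $\varphi_j$, $j>i$, vanish at $0$ and are $\eta/\tau$-Lipschitz. Each such function $\varphi$ therefore satisfies

$$
\|[\varphi,H]\|_r\le2\eta,\qquad\|\varphi e\|_r\le2\eta\|e\|_r. \tag{9}
$$

Every $\varphi_j$ has values in $[0,1]$ and total variation at most $2$. For $j\le i$, (8) thus gives

$$
\sum_t|\varphi_j(t+k_j)-\varphi_j(t)|\le2\eta^2\tau,\qquad|\lambda|^{k_j}\ge1-\eta^2,\qquad|\mathbb E\lambda^{k_j}-1|\le2\eta. \tag{10}
$$

Note also that $\sum_{j\le i}\varphi_j=\psi_i$.

*Case $r=\infty$.* Splitting the convolution sum in two ways gives

$$
\begin{aligned}
(Hg)(t+k)&=\lambda^k(Hg)(t)+\sum_{l=1}^kh(l)g(t+k-l)\\
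&=\big(Hg(\cdot+k)\big)(t)+\lambda^t(Hg)(k).
\end{aligned}\tag{11}
$$

Let $j\le i$. The first line of (11) gives $\|M_jH-H\|_\infty\le6\eta$. The second gives $\|[M_j,H]\|_\infty\le2\eta$, because $\|(Hg)(k)\|\le2k\|g\|_\infty/\tau$. Hence $\|HM_j-H\|_\infty\le8\eta$. By (10) and the bound on $\|h\|_\infty$, also $\|H[\varphi_j,M_j]\|_\infty\le4\eta$. Consequently,

$$
[\varphi_jM_j,H]-[\varphi_j,H]=\varphi_j(M_jH-H)-H[\varphi_j,M_j]-(HM_j-H)\varphi_j
$$

has norm at most $18\eta$.

For $j>i$, write $[\varphi_jM_j,H]=\varphi_j[M_j,H]+[\varphi_j,H]M_j$. By the second line of (11) and by (9), its norm is at most $2\|\varphi_je\|_\infty+2\eta\le6\eta$. Summing over $j$ and using $\|[\psi_i,H]\|_\infty\le2\eta$ proves the commutator bound.

The remaining bound follows from (9), (10) and

$$
T_\infty e-e=\sum_{j\le i}(\mathbb E\lambda^{k_j}-1)\varphi_je+\sum_{j>i}(\mathbb E\lambda^{k_j})\varphi_je-(1-\psi_i)e.
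$$

*Case $r=2$.* Let $j\le i$, and put $N_j=[M_j^\top,\varphi_j]$ and $d_j=M_j^\top e-e$. By (10), $\|N_jg\|_2\le\eta\sqrt{2\tau}\|g\|_\infty$. Hence

$$\|N_jH\|_2\le2\eta,\qquad\|N_je\|_2\le2\eta\|e\|_2.$$

If $\eta^2\tau<1$, then $k_j=0$ and $d_j=0$. Otherwise $\lambda\ne0$, and (8) and (10) give $|\mathbb E\lambda^{-k_j}-1|\le2\eta$. So $|d_j(t)|\le2\eta|\lambda|^t$ for $t\ge\eta^2\tau$, while $|d_j(t)|\le2$ at the at most $2\eta^2\tau$ earlier times. In either case,

$$
\|d_j\|_1\le3\eta\tau,\qquad\|d_j\|_2\le6\eta\|e\|_2,\qquad\|M_j^\top H-H\|_2\le\tfrac2\tau\|d_j\|_1\le6\eta.
$$

Convolutions commute, so $[T_2,H]=\sum_jM_j^\top[\varphi_j,H]$. The terms with $j>i$ have norm at most $2\eta$ by (9). For $j\le i$,

$$
M_j^\top[\varphi_j,H]-[\varphi_j,H]=N_jH+[\varphi_j,M_j^\top H-H]
$$

has norm at most $14\eta$. Summing as before proves the commutator bound. Finally,

$$
T_2e-e=\sum_{j\le i}(N_je+\varphi_jd_j)+\sum_{j>i}M_j^\top\varphi_je-(1-\psi_i)e
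$$

has norm at most $(8n+2)\eta\|e\|_2$. ∎

### 3.3 Generator of bounded order

**Lemma 4:** There is a conjugation-symmetric set $\Lambda$ in the open unit disc, with

$$|\Lambda|\le(361c/\eta)^{n_c/2+4},$$

that has the following property. For $r\in\{2,\infty\}$ and every real vector sequence $s\in\ell_r$, some real sequence $s'(t)=\sum_{\mu\in\Lambda}a_\mu\mu^t$ satisfies $\|s'-T_rs\|_r\le5n\eta\|s\|_r$.

**Proof:** Put $t_j=(\tau_j/\eta)\ln(1/\eta)$ and $L_j=\lceil t_j+\tau_j/\eta\rceil\le4\tau_j\eta^{-5/4}$. Let $\zeta$ range over the $L_j$-th roots of unity, and write $\hat\nu_j(\zeta)=\sum_k\nu_j(k)\zeta^k$. Parseval's identity and Lemma 2 give

$$
\sum_\zeta|\hat\nu_j(\zeta)|^2=L_j\sum_k\nu_j(k)^2\le16qQ^{n_c+1}\eta^{-13/4}\le\eta^{-(n_c+6)}. \tag{12}
$$

The last step uses $16q\le1/\eta$ and $Q\le19\sqrt{c/\eta}\le1/\eta$.

Let $Z_j=\{\zeta:|\hat\nu_j(\zeta)|\ge\eta^{1/8}\}$. Let $\Lambda$ be the union over $j$ of the sets $e^{-\eta/\tau_j}Z_j$ and, for $j\ge2$, $e^{-\eta/\tau_{j-1}}Z_j$. By (12),

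$$
|\Lambda|\le2n\cdot16qQ^{n_c+1}\eta^{-7/2}\le(361c/\eta)^{n_c/2+4}.
$$

Normalize $\|s\|_r=1$. It suffices to approximate each of the $n$ terms of $T_rs$ within $5\eta$. The approximations below are real because $Z_j$ is conjugation-symmetric.

*Case $r=\infty$.* Replace $s$ by the periodic extension of its first $L_j$ values. This leaves $\varphi_jM_js$ unchanged for $t\le t_j$. For $t>t_j$ the change is at most $2\eta$, since $\varphi_j(t)\le\eta$.

The extension has the form $\sum_\zeta\hat s(\zeta)\zeta^t$ with $\sum_\zeta\|\hat s(\zeta)\|^2\le1$, and $M_j$ multiplies its coefficients by $\hat\nu_j(\zeta)^q$. By (12) and the Cauchy–Schwarz inequality, dropping all $\zeta\notin Z_j$ costs at most

$$\eta^{(q-1)/8}\eta^{-(n_c+6)/2}\le\eta,$$

because $q\ge4n_c+33$. What remains, multiplied by $\varphi_j$, has the required form.

*Case $r=2$.* Let $g=(\varphi_j/\psi_j)s$ for $t\le t_j$, and $g=0$ afterwards. Then $\|g\|_2\le1$ and $\|\varphi_js-\psi_jg\|_2\le\eta$. Since $\|[M_j^\top,\psi_j]\|_2\le\eta^3$,

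$$\|M_j^\top\varphi_js-\psi_jM_j^\top g\|_2\le2\eta.$$

The sequence $M_j^\top g$ is supported in $[0,L_j)$, so it coincides there with a cyclic convolution. Let $P$ be the periodic sequence that keeps only its Fourier components in $Z_j$. On the first period, $P$ differs from $M_j^\top g$ by at most $\eta^{q/8}\le\eta$ in norm. On every period $P$ has norm at most $1$, and $\psi_j(t)\le\eta^l$ for $t\ge lL_j$. The later periods therefore contribute at most $2\eta$ to $\psi_jP$. Thus $\psi_jP$ is within $5\eta$ of $M_j^\top\varphi_js$. ∎

Choose a real Schur matrix $A_\xi$ of size $n_u|\Lambda|$ and a real matrix $C_\xi$ such that the sequences $C_\xi A_\xi^t\xi(0)$ are all the $\mathbb R^{n_u}$-valued combinations of $\mu^t$, $\mu\in\Lambda$. The *generator* is

$$
\hat x(t+1)=A_K\hat x(t)+B_uC_\xi\xi(t),\quad\xi(t+1)=A_\xi\xi(t),\quad\hat y(t)=C_K\hat x(t)+D_uC_\xi\xi(t). \tag{13}
$$

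Its solutions are exact plant trajectories, with input $\hat u=K\hat x+C_\xi\xi$.

**Proposition 1:** Let $r\in\{2,\infty\}$, and let $(x,u,y)$ be a trajectory with $y\in\ell_r$. Then (13) has a solution with $\hat x(0)=x(0)$ and

$$\|\hat y-T_ry\|_r\le18c^8\eta\|y\|_r.$$

**Proof:** The operator $b_i=H_i-\bar\lambda_i$ is convolution with the all-pass function $(z-\bar\lambda_i)/(1-\lambda_iz)$. By Lemma 1, every product $b_ib_{i+1}\cdots b_j$ has $\ell_r$ gain at most $c$. Put $\Pi_j=b_1\cdots b_j$ and $\Pi_0=I$. The product rule for commutators and Lemma 3 give

$$
\|[T_r,\Pi_j]\|_r\le20n^2c^2\eta\le5c^4\eta,\qquad\|(T_r-I)\Pi_{j-1}e_j\|_r\le6c^4\eta\|e_j\|_r. \tag{14}
$$

The sequences $(1-|\lambda_j|^2)^{1/2}\Pi_{j-1}e_j$ form an orthonormal basis of the space of functions $p(z)/\prod_j(1-\lambda_jz)$ with $\deg p<n$. This is the Takenaka–Malmquist basis (Heuberger, Van den Hof and Wahlberg, 2005). The entries of $f$ and of $(\Theta(z)-\tilde D)/z$ lie in this space. Hence

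$$
f=\sum_jf_j\,\Pi_{j-1}e_j,\qquad\Theta=\tilde D+\sum_j\Theta_j\,\Pi_{j-1}H_j,
$$

where, entrywise, $f_j=(1-|\lambda_j|^2)\langle f,\Pi_{j-1}e_j\rangle$ and $\Theta_j=\langle(\Theta-\tilde D)/z,\Pi_{j-1}e_j\rangle$. Hölder's inequality and Lemma 1 give

$$\|f_j\|\,\|e_j\|_r\le2c\|f\|_r,\qquad\|\Theta_j\|\le c^2.$$

Since $\Pi_{j-1}H_j=\Pi_j+\bar\lambda_j\Pi_{j-1}$, (14) yields

$$
\|T_rf-f\|_r\le6c^6\eta\|f\|_r,\qquad\|[T_r,\Theta]\|_r\le5c^7\eta.
$$

Take $s'$ from Lemma 4, and choose $\xi(0)$ so that $C_\xi\xi=R^{-1/2}s'$. Then $\hat y=f+\Theta s'$, and (6) gives

$$
\hat y-T_ry=(f-T_rf)+[\Theta,T_r]s+\Theta(s'-T_rs).
$$

By (7), the norm of this sequence is at most $(12c^8+5c^8+5nc^2)\eta\|y\|_r\le18c^8\eta\|y\|_r$. ∎

## 4. Sufficient Controller Order and Extension to Joint Chance Constraints

### 4.1 Sufficient controller order

For $\varepsilon\in(0,1)$ and $\varkappa\ge\kappa$, define

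$$
m(\varepsilon,\varkappa)=n_u\left(\frac{(6n+3)^9\varkappa}{\varepsilon}\right)^{n_c/2+4}.
$$

The exponent is at most $n/4+4$. We take $\eta=\varepsilon/(40c^8\varkappa)$. Since $361\cdot40<3^9$, Lemma 4 gives $\dim\xi\le m(\varepsilon,\varkappa)$.

**Lemma 5:** Under Assumptions 1–3, for every $x_0\in(1-\varepsilon)\mathcal D_{\max}$, (13) has a solution with $\hat x(0)=x_0$ and $\hat y(t)\in(1-\varepsilon/2)\mathcal Y_t$ for all $t$.

**Proof:** Take a trajectory from $x_0/(1-\varepsilon)$ with $y(t)\in\mathcal Y_t$, so that $\|y\|_\infty\le\kappa$. The sets $\mathcal Y_t$ are convex and nested and contain $0$. Hence $(T_\infty y)(t)\in\mathcal Y_t$. Proposition 1 gives a generator solution with the same initial plant state and with output in

$$\mathcal Y_t+\tfrac\varepsilon2\mathcal B\subset(1+\tfrac\varepsilon2)\mathcal Y_t.$$

Multiply this solution by $1-\varepsilon$. ∎

The first design keeps the nominal controller, as befits an add-on scheme.

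**Proposition 2:** Suppose Assumptions 1–3 hold and $\varepsilon\in(0,1)$. By adding at most $n+m(\varepsilon,\kappa)$ states to the nominal controller, one obtains a stabilizing controller $\mathcal K'$ with the same closed-loop responses to $v$ and $w$ and with

$$(1-\varepsilon)\mathcal D_{\max}\subset\mathcal D(\mathcal K')\subset\mathcal D_{\max}.$$

**Proof:** Take $\varkappa=\kappa$. Append the states $(\hat x,\xi)$ of (13), and replace (2) by

$$
u=K_p(x_p-\hat x)+K_ux_u+B_vv+\hat u,\qquad x_u(t+1)=A_p(x_p-\hat x)+A_ux_u+D_vv.
$$

Then $(x_p-\hat x,x_u)$ obeys the nominal closed-loop equations, and $y$ is the nominal output plus $\hat y$. The generator is Schur and autonomous. So $\mathcal K'$ is stabilizing and has the nominal responses to $v$ and $w$, which gives the second inclusion.

For $x_p(0)\in(1-\varepsilon)\mathcal D_{\max}$, choose $x_u(0)=0$, $v=0$, and $(\hat x(0),\xi(0))$ from Lemma 5. The mean output is $\hat y(t)\in\mathcal Y_t$, which gives the first inclusion. ∎

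This leaves open whether a nominal controller of very high order could shape $\Sigma_y(t)$ in a way that no controller of bounded order can match. The next result excludes this.

**Proposition 3:** Suppose Assumptions 1–3 hold for a nominal controller $\mathcal K$ of any order. Let $\varepsilon\in(0,1)$, and put

$$\kappa'=\kappa\sqrt{n_y}\,\frac{\max_i\gamma_i}{\min_i\gamma_i}.$$

Then there is a stabilizing controller $\mathcal K'$ of total order at most $m(\varepsilon,\kappa')$ with

$$\mathcal D(\mathcal K')\supset(1-\varepsilon)\mathcal D_{\max}\supset(1-\varepsilon)\mathcal D(\mathcal K).$$

**Proof:** Take $\varkappa=\kappa'$. Write $B_wWB_w^\top=\sum_lV_lV_l^\top$ with linearly independent vectors $V_l$. The sequence $y_l(t)=\bar C\bar A^t[V_l^\top,0]^\top$ is in $\ell_2$ and is the output of a trajectory starting at $V_l$. By (4),

$$
\sigma_i(t)^2=G_i^\top D_wWD_w^\top G_i+\sum_l\sum_{k<t}|G_i^\top y_l(k)|^2. \tag{15}
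$$

Assumption 3 gives $\gamma_i\sigma_i(t)+\|G_i\|\le g_i$. In particular, $(\min_i\gamma_i)\Sigma_y(t)^{1/2}\mathcal B\subset\mathcal Y\subset\kappa\mathcal B$. Hence

$$
S^2:=\sum_l\|y_l\|_2^2\le\sup_t\operatorname{tr}\Sigma_y(t)\le\frac{n_y\kappa^2}{(\min_i\gamma_i)^2}.
$$

Apply Proposition 1 with $r=2$ to each $y_l$. This gives generator solutions with initial states $(V_l,\xi_l)$ and outputs $\hat y_l$. Choose a matrix $L$ with $LV_l=\xi_l$ for all $l$. Let $(x_p^*(v),u^*(v))$ be the nominal steady state. With $\xi=x_u+Lx_p$, define $\mathcal K'$ by

$$
u=u^*(v)+K(x_p-x_p^*(v))+C_\xi\xi,\qquad x_u(t+1)=A_\xi\xi-L(Ax_p+B_uu).
$$

This controller has the form (2) and order $\dim\xi$. For $v=0$, the closed loop is

$$
x_p(t+1)=A_Kx_p+B_uC_\xi\xi+B_ww,\qquad\xi(t+1)=A_\xi\xi+LB_ww.
$$

It is Schur, and its means obey (13). Its standard deviations $\sigma_i'(t)$ are given by (15) with $\hat y_l$ in place of $y_l$.

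The operator $T_2$ is causal, acts entrywise and has norm at most $1+n\eta$. It therefore enlarges the norm of $G_i^\top y_l$ on any initial interval by at most this factor. The triangle inequality and Proposition 1 give

$$
\sigma_i'(t)\le\sigma_i(t)+(n+18c^8)\eta S\|G_i\|\le\sigma_i(t)+\frac{\varepsilon\|G_i\|}{2\gamma_i}.
$$

Since $\|G_i\|\le g_i-\gamma_i\sigma_i(t)$, it follows that

$$g_i-\gamma_i\sigma_i'(t)\ge(1-\varepsilon/2)\big(g_i-\gamma_i\sigma_i(t)\big).$$

Thus the tightened sets of $\mathcal K'$ contain $(1-\varepsilon/2)\mathcal Y_t$. Any $\xi(0)$ can be obtained by a choice of $x_u(0)$, so Lemma 5 completes the proof. ∎

**Remark 1:** Both proofs use only $v=0$. The inclusions therefore remain valid when $v$ is restricted to a set containing $0$, as in the inner approximation $\tilde{\mathcal O}_\infty$ of Li et al. (2020). They concern the set $\mathcal O_\infty$, whose members satisfy (3) after a single assignment of $(x_u,v)$. No property of repeated online updates is used or claimed.

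### 4.2 Joint chance constraints

Li et al. (2020) treat a joint chance constraint by equal risk allocation or by a confidence ellipsoid. Each approach replaces the numbers $\gamma_i$ in $\mathcal Y_t$ by one positive constant that does not depend on the controller. Propositions 2 and 3 hence apply to both, with $\kappa'=\kappa\sqrt{n_y}$, provided the resulting sets satisfy Assumption 3.

## 5. Necessary Controller Order for Input-Constrained Oscillators

### 5.1 Plant model

Let $n=2d$ and $\rho\in(0,1)$, and let $\omega_1,\dots,\omega_d,2\pi$ be rationally independent. Writing $\operatorname{Rot}$ for a planar rotation, consider

$$
A=\rho^{-1}\operatorname{diag}\big(\operatorname{Rot}(-\omega_1),\dots,\operatorname{Rot}(-\omega_d)\big),\qquad B_u=-(1-\rho)A\,[1,0,\dots,1,0]^\top, \tag{16}
$$

with $B_w=I$ and $y=u$. The constraints are $\pm y\le1$, at any confidence levels in $(0.5,1)$. This plant is controllable and satisfies Assumption 2.

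Take any stabilizing static feedback as the nominal controller. Given $\varepsilon\in(0,1/2]$, take $W\succ0$ so small that $\mathcal Y_t\supset[-1+\varepsilon,1-\varepsilon]$ for all $t$. After doubling the output, Assumption 3 holds with $\kappa=2$.

### 5.2 Lower bounds

**Proposition 4:** Let $n$ be even and $0<\varepsilon\le1/(540n)$. For all $\rho$ sufficiently close to $1$, the system of Section 5.1 has the following properties. Let $\mathcal K'$ be any stabilizing controller of the form (2), with order $n_{xu}'$ and $n_v$ references, and put $N=n+n_{xu}'+n_v$.

(i) If $\mathcal D(\mathcal K')\supset(1-\varepsilon)\mathcal D_{\max}$, then $N\ge\frac\varepsilon8\,(34n^3\varepsilon)^{-n/4}$.

(ii) If $\mathcal D(\mathcal K')\supset\alpha\mathcal D_{\max}$ for some $\alpha\in(0,1]$, then $N\ge2^{\alpha\sqrt n/16-6}$.

**Proof:** Regard $t$ as a random variable with law $(1-\rho)\rho^t$. By (16), a bounded input gives a bounded state exactly when

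$$
x(0)=-\sum_tA^{-t-1}B_uu(t)=\mathbb E_t\big\{u(t)\,(\cos\omega_jt,\ \sin\omega_jt)_{j=1}^d\big\}. \tag{17}
$$

Put $\chi=(\cos\omega_jt)_{j=1}^d$ and $F=a^\top\chi$ for $a\in\mathbb R^d$. For each $a$, the input $(1-\varepsilon)\operatorname{sign}F$ defines a point of $\mathcal D_{\max}$ through (17).

The mean input under $\mathcal K'$ is linear in $(x_p(0),x_u(0),v)$, so it lies in a fixed space of dimension at most $N$. On $\mathcal O_\infty$ it is bounded by $1$, because $\beta_i>0.5$. Suppose $\mathcal D(\mathcal K')\supset\alpha\mathcal D_{\max}$. Then for each $a$ this space contains a sequence $U(a,\cdot)$ with

$$
|U|\le1,\qquad\mathbb E_t\{UF\}=\alpha(1-\varepsilon)\mathbb E_t|F|. \tag{18}
$$

Choosing the one of least mean square makes $U$ measurable.

Let $a$ be random and independent of $t$. As an integral operator between the two $L^2$ spaces, $U$ has rank at most $N$ and Hilbert–Schmidt norm at most $1$. Its trace norm is thus at most $\sqrt N$. Every bounded kernel $S(a,\chi)$ therefore satisfies

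$$
|\mathbb E\{US\}|\le\sqrt N\,\|S\|_{\rm op}. \tag{19}
$$

As $\rho\to1$, we have $\mathbb E_te^{\mathrm i\theta t}=(1-\rho)/(1-\rho e^{\mathrm i\theta})\to0$ for $\theta\notin2\pi\mathbb Z$. By Weyl's criterion, $\chi$ converges in law to a vector of cosines of independent uniform angles. The kernels used below are continuous in $\chi$ outside a fixed null set of this limit law. Their Gram kernels $\mathbb E_t\{S(a,\chi)\overline{S(a',\chi)}\}$ hence converge pointwise and boundedly, and so in Hilbert–Schmidt norm. It follows that $\|S\|_{\rm op}$ converges to its value under the limit law. These kernels do not depend on $\mathcal K'$ or $\alpha$, and neither does the choice of $\rho$.

*Part (i).* Let $a\sim\mathcal N(0,I_d)$ and $\Omega=(30d\varepsilon)^{-1/2}\ge6$. Define

$$
S=\mathbb I_{\mathcal E}(\chi)\sin(\Omega F),\qquad\mathcal E=\Big\{\chi:\ |\chi_1|\ge\tfrac12,\ \ \max_j|\chi_j|\le\cos\tfrac1{2d}\Big\}.
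$$

Under the limit law, $\mathcal E$ has probability at least $1-\frac13-\frac1\pi>\frac13$, and the density of $\chi$ on $\mathcal E$ is at most $(\pi\sin\frac1{2d})^{-d}\le d^d$. The density of $a$ is at most $(2\pi)^{-d/2}$. By Plancherel's theorem, the kernels $e^{\pm\mathrm i\Omega a^\top\chi}$ have norm $(2\pi/\Omega)^{d/2}$ with respect to Lebesgue measure. The limit of $\|S\|_{\rm op}^2$ is therefore at most $(\sqrt{2\pi}\,d/\Omega)^d$. For $\rho$ close to $1$,

$$
\mathbb P\{\chi\in\mathcal E\}\ge\tfrac13,\qquad\|S\|_{\rm op}^2\le(3d/\Omega)^d. \tag{20}
$$

Let $Z$ be standard normal with density $\phi$. Two integrations by parts, with $\int_0^\infty|\phi''|=2\phi(1)$, give for $b\ge3$

$$
\mathbb E\sin(b|Z|)\ge\frac2b\Big(\phi(0)-\frac{2\phi(1)}b\Big)\ge\frac2{5b}.
$$

Given $\chi\in\mathcal E$, the variable $\Omega F$ is centered normal with standard deviation in $[3,\Omega\sqrt d]$. Hence

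$$\mathbb E\{S\operatorname{sign}F\}\ge\frac2{15\Omega\sqrt d}.$$

On the other hand, $|S|\le\Omega|F|$. Using (18) with $\alpha=1-\varepsilon$,

$$
\big|\mathbb E\{S(\operatorname{sign}F-U)\}\big|\le\Omega\,\mathbb E\{|F|-UF\}\le2\varepsilon\Omega\sqrt d=\frac1{15\Omega\sqrt d}.
$$

Thus $\mathbb E\{US\}\ge1/(15\Omega\sqrt d)$. Now (19) and (20) give

$$
N\ge\frac{(\Omega/3d)^d}{225\,\Omega^2d}=\frac{2\varepsilon}{15}\,(270d^3\varepsilon)^{-d/2},
$$

which implies (i).

*Part (ii).* Let $a$ be uniform on $\{-1,1\}^d$, and define

$$S_z=\prod_{j=1}^d(1+za_j\chi_j),\qquad p(z)=\mathbb E\{US_z\}.$$

For $z\in[-1,1]$, we have $S_z\ge0$ and $\mathbb ES_z=1$, so $|p(z)|\le1$.

Under the limit law, the Gram kernel of $S_z$ is $\prod_j(1+|z|^2a_ja_j'/2)$. Its eigenvalues are powers of $|z|^2/2$. The convergence is uniform on $|z|\le\sqrt2$, so $\|S_z\|_{\rm op}\le2$ on this disc for $\rho$ close to $1$.

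By (19) and Cauchy's estimate, the coefficient of $z^l$ in $p$ has modulus at most $2\sqrt N\,2^{-l/2}$. Truncating $p$ at degree $l_0=\lceil\log_2N\rceil+5$ therefore changes it by at most $1$ on $[-1,1]$. Bernstein's inequality bounds the derivative at $0$ of a polynomial of degree at most $l_0$ by $l_0$ times its maximum modulus on $[-1,1]$. With (18), we obtain

$$
\tfrac\alpha2\,\mathbb E|F|\le\mathbb E\{UF\}=p'(0)\le2(\log_2N+6).
$$

Under the limit law, $\mathbb EF^2=d/2$ and $\mathbb EF^4\le3(d/2)^2$. Hölder's inequality then gives $\mathbb E|F|\ge\sqrt{d/6}$. For $\rho$ close to $1$ we thus have $\mathbb E|F|\ge\sqrt n/4$, and (ii) follows. ∎

### 5.3 Comparison

Consider all systems with $n$ plant states, $n_u=n_y=n_v=1$ and equal confidence levels that satisfy Assumptions 1–3 with $\kappa=2$. Let $m^*(n,\varepsilon)$ be the supremum, over these systems, of the least order of a stabilizing controller whose domain contains $(1-\varepsilon)\mathcal D_{\max}$. For even $n$ and $\varepsilon\le1/(540n)$, Propositions 3 and 4 give

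$$
\frac\varepsilon8\left(\frac1{34n^3\varepsilon}\right)^{n/4}-n-1\ \le\ m^*(n,\varepsilon)\ \le\ \left(\frac{2(6n+3)^9}{\varepsilon}\right)^{n/4+4}.
$$

As $\varepsilon\to0$, every limit point of $\log m^*(n,\varepsilon)/\log(1/\varepsilon)$ therefore lies in $[n/4-1,\ n/4+4]$. Both bounds reflect the same count: there are up to $n/2$ oscillatory modes, and the phase of each has to be resolved to about $\sqrt\varepsilon$.

## 6. Concluding Remarks

In this paper, we studied how the constrained domain of attraction of the chance-constrained CSRG depends on the controller order. Under LQ regularity and a constraint margin, a near-maximal domain is attained with an order that does not depend on the time constants of the plant, the number of constraints or the order of the controller being replaced. The worst-case exponent of $1/\varepsilon$ is $n/4$, up to a bounded additive term.

The bounds count the decision variables of the governor. They do not count the inequalities describing $\mathcal O_\infty$, which are the subject of Ossareh and Kolmanovsky (2023). The constants are too large for direct use in design, and nonlinear disturbance feedback is not covered. The additive term in the exponent remains open, as does the growth in $n$ at fixed $\varepsilon$, which our bounds place between $2^{\Omega(\sqrt n)}$ and $2^{O(n\log n)}$.
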